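\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\nf}{\bm{n}}

\title{One Isometry Suffices: A Short Proof of Universal Approximation\\
for Multi-Layer Message Passing Interatomic Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ming and Wang that an invariant
3-body message passing network on a cutoff graph approximates every
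potential energy surface, under their genericity, overlap, and
connectivity conditions. The proof studies one explicit network, whose
messages are monomials. If this network assigns the same feature to two
environments, then some isometry matches their first neighbor shells,
and the overlap condition forces the \emph{same} isometry to match all
later shells. Replacing the monomials by multi-layer perceptrons and
adding a readout finishes the proof. No hypothesis is added, the number
of layers is unchanged, and the feature dimensions are independent of
the target, the compact set, and the accuracy.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many machine-learned interatomic potentials are graph neural networks
in which each layer exchanges messages between atoms closer than a
cutoff~$r_c$. The potential energy surface (PES) to be learned has an
interaction range~$R_c$ that may be much larger, and layers are stacked
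to cover the difference. When the messages contain only distances and
angles, no atom is told how its neighbors' surroundings are oriented
relative to its own. Can such a network still approximate every PES of
range~$R_c$?

The question is one of \emph{completeness}, the ability of a
representation to distinguish environments that are not related by a
symmetry. Pozdnyakov et~al.~\cite{pozdnyakov} showed that the distances
and angles at one atom do not always determine its environment, so some
hypothesis is needed. Conversely, it is well known that separation
yields a universal approximation theorem (UAT); see Joshi
et~al.~\cite{joshi} and Dym and Gortler~\cite{dymgortler}.

On fully connected graphs, Li et~al.~\cite{li} proved completeness for
several invariant architectures, and Dym et~al.~\cite{dymamir} recently
did so for an architecture with vector features. On sparse graphs,
Sverdlov and Dym~\cite{sverdlov} characterized generic separation by
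connectivity for equivariant networks and by global rigidity for
distance-only networks, and Hordan et~al.~\cite{hordan} proved
completeness of a local equivariant model under regularity conditions.
Ming and Wang~\cite{mw} answered the question above for an invariant
3-body architecture, the Hypergraph Neural Network (HGNN).

Their proof, the only one known to us, passes through ten preparatory
results. It builds a complete representation from generators of a ring
of invariants, proves that one layer is universal by a DeepSets
argument, and reconstructs the Gram matrix of a multi-hop environment
by aligning local frames. An induction then repeats a factorization, a
continuous extension, and an approximation at every layer. We prove the
same theorem without invariant theory, without a reconstruction
formula, and without any universality statement for a single layer.

\smallskip
\noindent\textbf{Main result (see Theorem~\ref{thm:uat}).}
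\emph{On a compact set of generic $L$-hop environments with the overlap
property, the $L$-layer HGNN approximates every continuous invariant
function. In particular, it approximates every atomic energy of
range~$R_c$ as soon as $L$ hops cover that range.}
\smallskip

The simplification comes from fixing the network first and then
\emph{comparing} two environments on which it agrees, instead of
reconstructing one environment from its features. The geometric part of
the proof then concerns two finite sets of points and involves no
topology. Compactness of the set of environments enters once, at the
readout.

The ingredients have precedents. That genericity identifies shared
atoms, and that overlap then fixes relative orientations, is the
insight of~\cite{mw}. Distinct distances serve to identify atoms
in~\cite{sverdlov} as well. Carrying a congruence along a chain of
overlapping clusters is in the spirit of the local theorem of Delone
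et~al.~\cite{delone}. Encoding a finite set by its moments is
classical, and its use in neural networks is developed by Zaheer
et~al.~\cite{zaheer} and Amir et~al.~\cite{amir}. The last step, which
factors the target through a separating map, is the standard one used
in~\cite{dymgortler,mw}. Apart from elementary facts, the proof of the
main result quotes only the Tietze extension theorem and the density of
multi-layer perceptrons (MLPs).

We fix the setting in \S\ref{sec:setting}. The explicit network is
shown to be complete in \S\ref{sec:complete} and is approximated by
HGNNs in \S\ref{sec:approx}. The UAT and two corollaries follow in
\S\ref{sec:uat}, and \S\ref{sec:discussion} comments on the hypotheses
and limitations.

\section{Atomic Environments and Hypergraph Neural Networks}
\label{sec:setting}

\subsection{Environments and target functions}
\label{sec:targets}

The setting is that of~\cite{mw}, with each atom named by its position.
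Fix cutoffs $r_c,R_c>0$, a number of layers $L\ge1$, and a bound $M$ on
the number of atoms surrounding a center. A \emph{configuration} is a
finite set $X\subset\RR^3$ whose points $x$ carry types
$z_x\in\{1,\dots,T\}$. The open and closed neighborhoods of $x\in X$
are
\[
  \calN(x)=\{a\in X: 0<|a-x|<r_c\},\qquad \calN[x]=\calN(x)\cup\{x\}.
\]

\begin{definition}[$L$-hop environment]
An \emph{environment} is a configuration consisting of the center $0$
and at most $M$ other atoms, each reachable from $0$ in at most $L$
hops between neighbors. The \emph{depth} of an atom is the least number
of hops needed. We write $X\sim X'$ if an orthogonal map takes $X$ onto
$X'$ and preserves types. A function is \emph{invariant} if it takes
equal values on equivalent environments.
\end{definition}

List the $n$ non-central atoms in order of type. The lists with a given
center type and a given sequence of types form a \emph{stratum}, a
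subset of $\RR^{3n}$. Continuity and compactness refer to the disjoint
union $\calE$ of these finitely many strata, which is the space
$\calE^{[r_c,L]}$ of~\cite{mw}.

\begin{definition}[Admissible environment]
An environment is \emph{admissible} if it has the following two
properties.
\begin{itemize}
\item[(A1)] \emph{Genericity.} For every atom $x$, an atom of
$\calN[x]$ is determined by its type and its distance from~$x$.
\item[(A2)] \emph{Overlap.} The center has a neighbor, and whenever $x$
has depth at most $L-1$ and $y\in\calN(x)$, the vectors $a-y$ with
$a\in\calN[x]\cap\calN[y]$ span~$\RR^3$.
\end{itemize}
\end{definition}

These are the conditions of~\cite{mw}, except that we do not exclude
distances equal to~$r_c$. Every atom belongs to a pair $(x,y)$ as in
(A2), and $\calN[x]\cap\calN[y]$ then has at least four elements. Hence
\emph{every atom of an admissible environment has at least three
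neighbors}.

Let $B$ be the open ball of radius $R_c$ about~$0$. The target class
$\calF^0_{R_c}$ consists of the invariant functions $\varepsilon$ of
centered configurations $D\subset B$ that are continuous on each
stratum and match across strata. Matching means that if the positions
converge and one atom tends to $\partial B$, then deleting that atom
changes $\varepsilon$ by an amount tending to zero. Such a target is
evaluated on $\calE$ by
\begin{equation}\label{eq:target}
  F_\varepsilon(X)=\varepsilon(X\cap B).
\end{equation}
This function is invariant, and it is continuous. Indeed, if $X_k\to X$,
then deleting from $X_k\cap B$, one at a time, the atoms that tend to
$\partial B$ changes $\varepsilon$ by $o(1)$, and the remaining
configurations converge to $X\cap B$ in its stratum.

The connectivity condition of~\cite{mw}, with $L$ large enough, says
that all atoms within $R_c$ of an atom $j$ of a large configuration lie
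in the $L$-hop environment $X$ of~$j$. Its only role is to make
$F_\varepsilon(X)$ the true atomic energy of~$j$.

\subsection{Hypergraph neural networks}

Let $s\colon[0,r_c]\to[0,1]$ be a smooth switch function, positive on
$[0,r_c)$, with $s(r_c)=s'(r_c)=0$. The level-$0$ feature
$\nf_x^{(0)}\in\RR^d$ is an embedding of the type~$z_x$. For
$l=1,\dots,L$ and distinct $a,b\in\calN(x)$, form the \emph{triplet}
\begin{equation}\label{eq:triplet}
  \tau^{(l)}_{x;a,b}=\bigl(\nf_x^{(l-1)},\,\nf_a^{(l-1)},\,
  \nf_b^{(l-1)},\,|a-x|,\,|b-x|,\,\cos\theta_{axb}\bigr),
\end{equation}
where $\theta_{axb}$ is the angle between $a-x$ and $b-x$, and set
\begin{equation}\label{eq:layer}
  \nf_x^{(l)}=\psi_l\Bigl(\sum_{\substack{a,b\in\calN(x)\\a\ne b}}
  s(|a-x|)\,s(|b-x|)\,\rho_l\bigl(\tau^{(l)}_{x;a,b}\bigr)\Bigr).
\end{equation}
We call this recursion a \emph{network} when
$\rho_l\colon\RR^{3d+3}\to\RR^{d_a}$ and
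$\psi_l\colon\RR^{d_a}\to\RR^d$ are continuous, and an \emph{HGNN} when
they are MLPs. Its \emph{representation} is the final feature of the
center, $\Phi(X)=\nf_0^{(L)}$. The predicted atomic energy is
$f(\Phi(X))$ for a readout MLP~$f$.

Every representation is invariant. It is also continuous, because once
$s$ is extended by zero, the sum in~\eqref{eq:layer} may run over all
pairs of distinct atoms other than~$x$. By induction on $l$, the
level-$l$ feature of an atom of depth at most $L-l$ is the same whether
it is computed in $X$ or in a configuration from which $X$ was cut. We
may therefore compute all features within~$X$.

About MLPs we use only that they are continuous and that every
continuous map between Euclidean spaces is a limit of MLPs, uniformly
on compact sets. This holds with one hidden layer for every continuous
nonpolynomial activation~\cite{leshno}.

\section{Completeness of the Moment Representation}
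\label{sec:complete}

\subsection{The moment network}

We need a message function for which the weighted sum
in~\eqref{eq:layer} remembers which triplets occurred. For a vector
$\tau$, let $\mu_m(\tau)=(\tau^\alpha)_{0\le|\alpha|\le2m}$ be the list
of its monomials of degree at most~$2m$.

\begin{lemma}[Moments determine the support]
\label{lem:moments}
Suppose $\sum_i w_i\,\mu_m(\tau_i)=\sum_k w'_k\,\mu_m(\tau'_k)$, where
each sum has at most $m$ terms and all weights are positive. Then the
sets $\{\tau_i\}$ and $\{\tau'_k\}$ are equal.
\end{lemma}

\begin{proof}
The polynomial $P(\tau)=\prod_i|\tau-\tau_i|^2$ has degree at most
$2m$, so $\sum_k w'_kP(\tau'_k)=\sum_i w_iP(\tau_i)=0$. Since $P\ge0$,
each $\tau'_k$ is a zero of $P$, that is, one of the~$\tau_i$. The
other inclusion is symmetric.
\end{proof}

\begin{definition}[Moment network]
The \emph{moment network} is given by
\[
  \nf_x^{(0)}=z_x,\qquad \rho_l=\mu_{M^2},\qquad \psi_l=\mathrm{id}.
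\]
Its representation is denoted by~$\Phi^*$.
\end{definition}

The largest dimension $d_*$ of its features depends only on $M$
and~$L$. By appending zero coordinates, which later layers ignore, we
regard it as a network with any prescribed dimensions $d,d_a\ge d_*$.

For the rest of this section, $X$ and $X'$ are admissible environments,
and features are those of the moment network. Let $\calT_x^{(l)}$ be
the set of triplets~\eqref{eq:triplet} at~$x$. The
sum~\eqref{eq:layer} has at most $M^2$ terms, with positive weights, so
Lemma~\ref{lem:moments} gives, for $x\in X$, $x'\in X'$, and
$1\le l\le L$,
\begin{equation}\label{eq:key}
  \nf_x^{(l)}=\nf_{x'}^{(l)}\quad\Longrightarrow\quad
  \calT_x^{(l)}=\calT_{x'}^{(l)}.
\end{equation}
These sets are nonempty, and the first entry of a common triplet shows
that $\nf_x^{(l-1)}=\nf_{x'}^{(l-1)}$. Descending to level~$0$, we see
that \emph{atoms with equal features at some level have equal types}.

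\subsection{Matching one neighborhood}

Say that an isometry $g$ of $\RR^3$ \emph{matches $x\in X$ at level
$l$} if it sends every $a\in\calN[x]$ to an atom of $X'$ with the same
level-$l$ feature as $a$, and hence with the same type.

\begin{lemma}[Local matching]
\label{lem:local}
If $\nf_x^{(l)}=\nf_{x'}^{(l)}$ with $1\le l\le L$, then some isometry
$g$ with $g(x)=x'$ matches $x$ at level $l-1$.
\end{lemma}

\begin{proof}
Each $a\in\calN(x)$ occurs in a triplet at $x$, since $x$ has another
neighbor. By~\eqref{eq:key}, there is an $a'\in\calN(x')$ with
\[
  \nf_{a'}^{(l-1)}=\nf_a^{(l-1)},\qquad |a'-x'|=|a-x|.
\]
These equations fix the type of $a'$ and its distance from $x'$, so
$a'$ is unique by (A1). For $a\ne b$, the triplet $\tau^{(l)}_{x;a,b}$
can therefore occur at $x'$ only as $\tau^{(l)}_{x';a',b'}$, whence
$\cos\theta_{axb}=\cos\theta_{a'x'b'}$.

Thus the vectors $a-x$ have the same inner products as the vectors
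$a'-x'$. The linear rule $\sum_a c_a(a-x)\mapsto\sum_a c_a(a'-x')$
preserves norms, so it is well defined and extends to some $R\in O(3)$.
The isometry $g(u)=x'+R(u-x)$ sends each $a$ to $a'$ and $x$ to $x'$,
and we have already seen that $\nf_x^{(l-1)}=\nf_{x'}^{(l-1)}$.
\end{proof}

\subsection{Matching the whole environment}

Lemma~\ref{lem:local} supplies an isometry for one atom at a time. The
central observation is that the isometry found at an atom coincides
with the one found a hop earlier.

\begin{theorem}[Completeness]
\label{thm:complete}
If $X$ and $X'$ are admissible and $\Phi^*(X)=\Phi^*(X')$, then
$X\sim X'$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, some isometry $g$ with $g(0)=0$ matches the
center at level $L-1$. We show by induction on $t=0,\dots,L-1$ that
\emph{this same $g$ matches every atom of depth $t$ at level $L-1-t$}.

Let $y$ have depth $t\ge1$, and let $x$ be a neighbor of $y$ of depth
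$t-1$. Since $g$ matches $x$ at level $L-t$, the point $y'=g(y)$ is an
atom of $X'$ with $\nf_{y'}^{(L-t)}=\nf_y^{(L-t)}$.
Lemma~\ref{lem:local} gives an isometry $h$ with $h(y)=y'$ that matches
$y$ at level $L-1-t$. For $a\in\calN[x]\cap\calN[y]$, both $g(a)$ and
$h(a)$ are atoms of $X'$ of type $z_a$ at distance $|a-y|<r_c$
from~$y'$. By (A1) they are equal. By (A2) the points $a$ affinely span
$\RR^3$, so $g=h$. This completes the induction.

Every atom of $X$ lies in $\calN[x]$ for some $x$ of depth at most
$L-1$. The orthogonal map $g$ therefore sends $X$ into $X'$ and
preserves types. Exchanging the roles of $X$ and $X'$ shows that they
have equally many atoms, so $g(X)=X'$.
\end{proof}

\section{HGNN Approximation of the Moment Representation}
\label{sec:approx}

To pass from monomials to MLPs, we use the stability of composition.
Let $u_k\to u$ uniformly, where $u$ is a bounded map into a Euclidean
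space, and let $\phi_k\to\phi$ uniformly on compact sets, where $\phi$
is continuous. Then
\begin{equation}\label{eq:compose}
  \phi_k\circ u_k\to\phi\circ u\quad\text{uniformly}.
\end{equation}
Indeed, for large $k$ the values of $u_k$ and $u$ lie in one closed
ball, on which $\phi_k\to\phi$ uniformly and $\phi$ is uniformly
continuous.

\begin{lemma}[MLP replacement]
\label{lem:mlp}
The representation of any network is a uniform limit on $\calE$ of
representations of HGNNs with the same $L$, $d$, and~$d_a$.
\end{lemma}

\begin{proof}
The features of the network are bounded over all atoms of all
environments, by induction on $l$, since the types, distances, cosines,
weights, and number of terms in~\eqref{eq:layer} are bounded. Keep the
type embedding, and choose MLPs $\rho_{l,k}\to\rho_l$ and
$\psi_{l,k}\to\psi_l$ uniformly on compact sets. If the level-$(l-1)$
features converge uniformly as $k\to\infty$, then so do the triplets.
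By~\eqref{eq:compose}, so do the messages, their weighted sums, and the
level-$l$ features. Induction on $l$ gives the claim.
\end{proof}

\section{Universal Approximation Theorem}
\label{sec:uat}

Only the readout remains to be chosen. The case $F=F_\varepsilon$ of
the following statement contains the main theorem of Ming and
Wang~\cite[Theorem~5.1]{mw}.

\begin{theorem}[UAT for the HGNN]
\label{thm:uat}
Let $d,d_a\ge d_*$, and let $K\subset\calE$ be a compact set of
admissible environments. For every continuous invariant
$F\colon K\to\RR$ and every $\delta>0$, there are an $L$-layer HGNN
with dimensions $d,d_a$ and representation $\Phi$, and a readout MLP
$f$, such that
\[
  \|f\circ\Phi-F\|_{C^0(K)}<\delta.
\]
In particular, this holds for the atomic energy~\eqref{eq:target} of
every $\varepsilon\in\calF^0_{R_c}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:complete}, $F=f^*\circ\Phi^*$ for a function $f^*$
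on the compact set $\Phi^*(K)$. This function is continuous, because
the preimage of a closed set $C$ is the compact set
$\Phi^*(F^{-1}(C))$. Extend $f^*$ continuously to $\RR^d$ by the Tietze
theorem, and choose MLPs $f_k\to f^*$ uniformly on compact sets.
Lemma~\ref{lem:mlp} gives HGNN representations $\Phi_k\to\Phi^*$
uniformly. By~\eqref{eq:compose}, $f_k\circ\Phi_k\to F$ uniformly
on~$K$.
\end{proof}

This finishes the proof of the main result. The class of targets cannot
be enlarged, since a uniform limit of HGNN energies on $K$ is
continuous and invariant.

We add two consequences. The first recovers the multi-layer
representation theorem \cite[Theorem~4.11]{mw}, from which the UAT is
deduced there. It concerns a map that separates all environments,
admissible or not.

\begin{corollary}[Approximation of a complete representation]
\label{cor:rep}
For $d,d_a$ large enough in terms of $M$ and $L$, there is a continuous
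invariant $\Psi\colon\calE\to\RR^d$ that separates inequivalent
environments and is a uniform limit of $L$-layer HGNN representations
on every compact set $K$ of admissible environments.
\end{corollary}

\begin{proof}
For each ordering $\pi$ of the non-central atoms of $X$, let $v_\pi$
consist of the center type, the ordered list of the other types, and
the ordered Gram matrix, the last two padded with zeros to sizes $M$
and $M\times M$. Put $\Psi(X)=\sum_\pi\mu_{M!}(v_\pi)$, padded to
dimension~$d$. This map is continuous and invariant. If
$\Psi(X)=\Psi(X')$, Lemma~\ref{lem:moments} gives orderings of $X$ and
$X'$ with equal types and equal inner products, so $X\sim X'$ as in the
proof of Lemma~\ref{lem:local}.

Applying the factorization in the proof of Theorem~\ref{thm:uat} to
each coordinate gives $\Psi=f^*\circ\Phi^*$ on $K$, with
$f^*\colon\RR^d\to\RR^d$ continuous. Replace $\psi_L$ by
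$f^*\circ\psi_L$ in the moment network and apply Lemma~\ref{lem:mlp}.
\end{proof}

The second consequence shows that the very large value of $d_*$ is
inessential. It uses the projection argument familiar from Whitney's
embedding theorem. Bounds of this form for separating invariants appear
in~\cite{dymgortler,amir,sverdlov}.

\begin{corollary}[Linear feature dimension]
\label{cor:dim}
Theorem~\ref{thm:uat} holds whenever $d,d_a\ge6M+1$.
\end{corollary}

\begin{proof}
We modify the moment network one layer at a time, taking
$\rho_l=A_l\,\mu_{M^2}$ for a linear map $A_l$ into $\RR^{6M+1}$. With
the earlier layers fixed, let $S\subset\RR^q$ be the set of weighted
sums of $\mu_{M^2}(\tau^{(l)}_{x;a,b})$ that occur in layer $l$, over
all atoms of all environments. The extension of $s$ by zero is $C^1$,
so each sum is a $C^1$ function of the distinct atomic positions. Hence
$S$ is covered by finitely many $C^1$ images of open sets of dimension
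at most $3M$, and the cone
$\{\lambda(u-v):\lambda\in\RR,\ u,v\in S\}$ by finitely many of
dimension at most $6M+1$.

If $q>6M+1$, the cone has measure zero, and the orthogonal projection
along a vector outside it is injective on~$S$. Repeating with the
projected set, we obtain an $A_l$ that is injective on~$S$. The
modified network still satisfies~\eqref{eq:key}, the only property of
the layers used to prove Theorem~\ref{thm:complete}. It can therefore
replace the moment network in the proof of Theorem~\ref{thm:uat}.
\end{proof}

\section{Discussion and outlook}
\label{sec:discussion}

The proof shows where each hypothesis acts. Genericity identifies an
atom from its type and one distance. Overlap makes two isometries equal
once they agree on the shared atoms. Apart from giving every atom at
least two neighbors, it is needed only along a breadth-first tree of
the atoms of depth at most $L-1$. Connectivity concerns the target and
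plays no part in the analysis of the network.

As in~\cite{mw}, completeness belongs to a single representation rather
than to a function class. Neither $\Phi^*$ nor the approximating
sequence $\Phi_k$ depends on $K$ or on the target. The proof also needs
no special switch function. The construction
in~\cite[Proposition~3.7]{mw} asks for one with $r\mapsto r\,s(r)$
injective between zero and the cutoff. That requirement cannot be met
as stated, since this map is continuous, positive, and tends to zero at
both ends. Theorem~\ref{thm:uat} and Corollary~\ref{cor:rep} show that
the two approximation theorems are unaffected. The results
of~\cite{mw} for the DPA3 and CHGNet architectures are derived from the
UAT by separate simulation arguments, which we have not revisited.

The limitations of the original theorem remain. Environments that
violate (A1), such as those of highly symmetric crystals, are not
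covered, the approximation is in $C^0$, and no rate is obtained.
Corollary~\ref{cor:dim} bounds the feature dimensions but not the
hidden widths of the MLPs. Since $M$ counts the whole $L$-hop
environment, even that bound typically exceeds the dimensions used in
practice.

\end{document}
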